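# A VERTEX-COUNT LOWER BOUND FOR DUAL ATTAINABILITY IN CONVEX LIFTS OF MULTI-STANDARD QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The copositive dual of a quadratic maximization problem over a product of simplices has no duality gap, but it may have no solution. Schachinger and Bomze proved that it has one if the primal solution is unique. Without such a hypothesis, attainability can be enforced by spending one variable on each vertex of the feasible set. We ask whether a smaller convex lift can do the same, where a lift must project affinely onto the feasible set and preserve objective values. Suppose that the product has dimension at least 25, and that the vertex numbers $n_1,\dots,n_m$ of the simplices have an even sum or are all at least three. We construct a rational objective, with at most two positive eigenvalues, for which every such lift whose dual attains the primal value has order at least $n_1\cdots n_m$. This bound is exact, and it persists if the orthant is replaced by the semidefinite cone. An exponential bound also holds for instances with linearly many solutions, all of them nondegenerate.

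*Mathematics Subject Classification.* Primary: 90C20; Secondary: 90C22, 90C46, 52B12.
*Key words and phrases.* Copositive programming, dual attainability, extended formulations.

## 1. Introduction

A quadratic problem over a polytope can be written as a linear problem over the completely positive cone, see Burer [2]. The duality gap is then zero, but the dual optimum need not be attained. For products of simplices, Schachinger and Bomze [10] gave a counterexample and proved attainability when the gradient of the objective is constant on the solution set. They also observed that attainability may depend on which of several value-equivalent matrices represents the objective. This suggests that their hypothesis might be avoided by a better representation, perhaps with additional variables. One such representation is always available: write each feasible point as a convex combination of the vertices. We show that among convex lifts this exponential remedy is, in the worst case, exactly optimal for a large class of products of simplices, including all boxes of dimension at least 25.

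Later work on this duality includes Cifuentes, Dey and Xu [4], who prove a zero gap for bounded mixed-binary problems and give a further example of non-attainability, and Bomze and Yıldırım [1], who study attainability for a simplicial form in which every feasible quadratic problem can be recast. The counterexamples in [4, 10] concern fixed formulations. Lower bounds valid for all lifts are familiar in linear and semidefinite programming, see Yannakakis [11], Fiorini et al. [5], and Lee, Raghavendra and Steurer [8]. They do not apply here, since our problems do have exact completely positive formulations of linear order. We know of no earlier superpolynomial bound that is caused by attainability alone.

Section 2 fixes the model and gives two upper bounds, one of which extends the attainability theorem of [10] to arbitrary solution sets. Section 3 contains the lower bounds. There we construct objectives whose solutions lie inside many large, overlapping faces, and show that these solutions force a lift to keep the vertices linearly independent.

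## 2. Lifts of Multi-Standard Quadratic Problems

Let $m\ge2$, and let a set of $M$ indices be partitioned into *blocks* $I_1,\dots,I_m$ of sizes $n_i\ge2$. We write $\mathbf 1_I$ for the indicator vector of $I$, $\delta_a$ for the $a$-th unit vector, and $o$ for the zero vector. The all-ones vectors in $\mathbb R^M$ and $\mathbb R^m$ are $\mathbf 1$ and $e$. Let $H$ be the matrix with rows $\mathbf 1_{I_i}^\top$. The product of simplices
$$\Lambda=\{z\in\mathbb R^M_+: Hz=e\}$$
has dimension $M-m$, and its vertex set $V$ has $\prod_i n_i$ elements. Its linear hull and the orthogonal complement of that hull are
$$L=\{z: Hz\in\mathbb Re\},\qquad L^\perp=\{H^\top x: e^\top x=0\}.$$

For a symmetric matrix $Q$, consider the multi-Standard Quadratic Problem
$$\mu=\max\{z^\top Qz: z\in\Lambda\},\tag{1}$$
with solution set $Z$. The dual studied in [10] is
$$\inf\{e^\top Xe: X=X^\top,\ H^\top XH-Q\text{ is copositive}\},\tag{2}$$
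and its value is $\mu$. Here a symmetric matrix $C$ is *copositive* if $y^\top Cy\ge0$ for all $y\ge o$. We shall use the symmetric bilinear form
$$B(z,z')=\frac{\mu}{m^2}(\mathbf 1^\top z)(\mathbf 1^\top z')-z^\top Qz',$$
which equals $\mu-z^\top Qz'$ on $\Lambda\times\Lambda$.

A *convex lift of order $N$* is a convex set $P\subset\mathbb R^N_+$ together with an affine map $\psi$ such that $\psi(P)=\Lambda$. A *formulation* of (1) on this lift is a problem
$$\max\{G\bullet X: A_j\bullet X=\beta_j\text{ for all }j,\ X\text{ completely positive}\}\tag{3}$$
in which, for every $y\in P$, the matrix $yy^\top$ is feasible and has value $\psi(y)^\top Q\psi(y)$. As usual, $\bullet$ is the trace inner product. The primal of (2) is of this type, with $P=\Lambda$. So is Burer's representation of any linearly constrained extended formulation of (1) in $N-1$ continuous nonnegative variables, with any value-equivalent objective and any additional valid equations.

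Suppose that the dual of (3) has a feasible point $s$ of value $\sum_j s_j\beta_j=\mu$. Then $C=\sum_j s_jA_j-G$ is copositive, and
$$y^\top Cy=\mu-\psi(y)^\top Q\psi(y)\quad\text{for all }y\in P.\tag{4}$$
Our lower bounds use only this consequence of attainability.

**Definition 2.1.** A *certificate of order $N$* for (1) is a convex lift $(P,\psi)$ of order $N$ together with a copositive matrix $C$ satisfying (4). A *semidefinite certificate of order $N$* is defined in the same way, with $\mathbb R^N_+$ replaced by the cone $\mathcal S^N_+$ of positive-semidefinite $N\times N$ matrices, and $y^\top Cy$ replaced by a quadratic form that is nonnegative on $\mathcal S^N_+$. The least orders are denoted by $\nu(Q)$ and $\nu_{\rm sd}(Q)$.

All parts of a certificate may depend on $Q$. Semidefinite certificates correspond to generalized copositive programs over $\mathcal S^N_+$, as in Burer and Dong [3]. In the certificates constructed below, $P$ lies in a hyperplane $g^\top y=1$. Such a certificate gives back a formulation with attained dual: take $G=\mu gg^\top-C$ and the constraint $gg^\top\bullet X=1$.

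**Proposition 2.1.** *For every symmetric $Q$,*

(a) $\nu_{\rm sd}(Q)\le\nu(Q)\le\prod_i n_i$;

(b) *if $Qz$ is constant on $Z$, then $\nu(Q)\le M$.*

*Proof.* (a) For the first inequality, embed $P$ in the diagonal matrices and use the form $Y\mapsto\operatorname{diag}(Y)^\top C\operatorname{diag}(Y)$. For the second, let $P$ be the standard simplex in $\mathbb R^V$, and put $\psi(y)=\sum_v y_vv$ and $C_{vv'}=B(v,v')$. Then (4) holds. Its right-hand side is nonnegative on the whole simplex, so $C$ is copositive.

(b) By Theorem 3.2 of [10], this hypothesis implies that (2) has a solution $X$. Take $P=\Lambda$ and $C=H^\top XH-Q$. □

To extend (b), we use the exact penalization result of [10, Theorem 3.1]. After an orthogonal change of coordinates it reads as follows. Let $f$ be quadratic, let $\Delta$ be a polytope meeting a proper nonzero subspace $U$, and let $\Pi$ be the orthogonal projector onto $U^\perp$. Assume that
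$$(y-y^*)^\top\nabla f(y^*)\ge0\quad\text{for all }y\in\Delta\text{ and all minimizers }y^*\text{ of }f\text{ over }\Delta\cap U.\tag{5}$$
Then, for some $\rho\ge0$, these $y^*$ are exactly the minimizers of $f(y)+\rho\|\Pi y\|^2$ over $\Delta$.

The set $Z$ is a finite union of polytopes, see Luo and Tseng [9, Lemma 3.1]. Hence $\Gamma=\operatorname{conv}\{Qz:z\in Z\}$ is a polytope. Let $\phi(Q)$ be its number of facets, with $\phi(Q)=0$ if $\Gamma$ is a point.

**Proposition 2.2.** *For every symmetric $Q$ we have $\nu(Q)\le M+\phi(Q)$.*

*Proof.* By Proposition 2.1(b) we may assume $\phi=\phi(Q)>0$. Since $\mathbf 1^\top z=m$ on $\Lambda$, there is a linear map $\ell:\mathbb R^M\to\mathbb R^\phi$ such that, for $p\in Z$, the vector $\ell(p)\ge o$ lists the slacks of $Qp$ in the facet inequalities of $\Gamma$. Put
$$U=\{(z,w)\in L\times\mathbb R^\phi: B(z,p)=w^\top\ell(p)\text{ for all }p\in Z\},$$
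and let $P=\{(z,w)\in U:z\in\Lambda,\ w\ge o\}$.

For $z\in\Lambda$ and $p\in Z$, first-order optimality gives $B(z,p)=\mu-z^\top Qp\ge0$. By Farkas' lemma, an affine function that is nonnegative on a polytope of positive dimension agrees there with a nonnegative combination of the facet slacks. Therefore $\psi(z,w)=z$ maps $P$ onto $\Lambda$.

Let $F$ be the symmetric matrix of the form $((z,w),(z',w'))\mapsto B(z,z')$, and let $T(z,w)=(o,\ell(z))$. Let $\Pi_0$ be the orthogonal projector onto $U_0=\{(z,w)\in U:z\in\operatorname{span}Z\}$. By the definition of $U$, the matrix $D=(T-F)\Pi_0$ has its range in $U^\perp$, so $D^\top$ vanishes on $U$. Thus $C_0=F+D+D^\top$ satisfies
$$y^\top C_0y=B(z,z)\ \text{ for }y=(z,w)\in U,\qquad C_0y=Ty\ \text{ for }y\in U_0.$$

Now let $\Delta$ be the standard simplex in $\mathbb R^{M+\phi}$ and $f(y)=y^\top C_0y$. The minimum of $f$ over $\Delta\cap U$ is zero. At any minimizer $y^*=(z^*,w^*)$, the vector $z^*$ is a nonnegative multiple of a point of $Z$. Hence $C_0y^*=(o,\ell(z^*))\ge o$, which gives (5). It follows that $C=C_0+\rho\Pi$ is copositive for some $\rho$, and $C$ satisfies (4). □

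So attainability can always be obtained, at a cost controlled by the vertices of $\Lambda$ or by the facets of $\Gamma$. We shall see that the first bound is sharp, and that the second is sharp up to the term $M$.

## 3. Cyclic solution sets and the order of certificates

From now on the index set is $\mathbb Z_M$, and two indices are *adjacent* if they differ by $\pm1$. We are free to decide how the blocks are placed in $\mathbb Z_M$. We begin with a rigidity property of functions on $V$.

**Lemma 3.1.** *Let $A\subset\mathbb Z_M$ with $|A|\ge25$. For each $a\in A$, let $p_a\in\Lambda$ be a point whose set $S_a$ of vanishing coordinates is contained in $\{a-1,a,a+1\}$. Put*
$$V_a=\{u\in V:u_b=0\text{ for all }b\in S_a\},\qquad V_A=\bigcup_{a\in A}V_a .$$

(a) *The set $V_A$ spans $L$.*

(b) *Let $\lambda:V\to\mathbb R$ satisfy $\sum_u\alpha_u\lambda(u)=0$ for every probability vector $\alpha$ on $V$ with $\sum_u\alpha_uu\in\{p_a:a\in A\}$. Then there is $h\in\mathbb R^M$ such that $\lambda(u)=h^\top u$ for all $u\in V_A$, and $h^\top p_a=0$ for all $a\in A$.*

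*Proof.* Each index lies in at most three of the sets $S_a$. No $S_a$ contains a block, because $p_a\in\Lambda$.

(a) Given $b,b'$ in the same block, choose $a\in A$ with $b,b'\notin S_a$. Then $V_a$ contains two vertices with difference $\delta_b-\delta_{b'}$. These differences span $\ker H$, and together with one vertex they span $L$.

(b) We first treat a single $a\in A$. The product weights $\alpha^a_u=\prod_{b:u_b=1}(p_a)_b$ form a probability vector with support $V_a$ and barycenter $p_a$. Let $\eta\in\mathbb R^{V_a}$ satisfy $\sum_u\eta_uu=o$, so that also $\sum_u\eta_u=0$. Adding a small multiple of $\eta$ to $\alpha^a$ gives another probability vector with barycenter $p_a$. Hence $\sum_u\eta_u\lambda(u)=0$. As this holds for every linear relation $\eta$, there is $h^a\in\mathbb R^M$ with $\lambda(u)=(h^a)^\top u$ on $V_a$.

Next we glue these linear functions. Call $a,a'\in A$ *compatible* if $S_a\cup S_{a'}$ contains no block, that is, if $V_a\cap V_{a'}\ne\emptyset$. Given $a$, fix an index outside $S_a$ in each of the at most three blocks that meet $S_a$. If $a'$ is incompatible with $a$, then $S_{a'}$ contains one of the fixed indices. So at most nine $a'$ are incompatible with $a$. Since $9+9+6<25$, we obtain:

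$(\ast)$ for any $a,a'\in A$ and any indices $b,b'$, some $a''\in A$ is compatible with both $a$ and $a'$ and satisfies $b,b'\notin S_{a''}$.

Let $b,b'$ lie in the same block. If $a,a''$ are compatible and $b,b'\notin S_a\cup S_{a''}$, then $V_a\cap V_{a''}$ contains two vertices with difference $\delta_b-\delta_{b'}$. Therefore $h^a_b-h^a_{b'}=h^{a''}_b-h^{a''}_{b'}$. By $(\ast)$, the number
$$d(b,b')=h^a_b-h^a_{b'}$$
is the same for all $a\in A$ with $b,b'\notin S_a$. Any three indices are avoided by some $S_a$, so $d(b,b')+d(b',b'')=d(b,b'')$ within each block. Hence there is $h\in\mathbb R^M$ with $d(b,b')=h_b-h_{b'}$ within each block.

The function $\lambda(u)-h^\top u$ is now constant on each $V_a$. The constants agree for compatible indices, and hence for all indices by $(\ast)$. Adding a multiple of $\mathbf 1$ to $h$ makes the common constant zero. Finally, $h^\top p_a=\sum_u\alpha^a_u\lambda(u)=0$. □

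The next lemma turns rigidity into a lower bound. Choosing one lifted point over each vertex and exploiting complementarity is the method of Yannakakis [11], extended to general cones by Gouveia, Parrilo and Thomas [6]. The additional feature here is that the multipliers depend linearly on the lifted point, which makes Lemma 3.1 applicable.

**Lemma 3.2.** *Suppose that for each $a\in\mathbb Z_M$ there is a solution $p_a\in Z$ whose vanishing coordinates all lie in $\{a-1,a,a+1\}$. For $v\in V$ put $A(v)=\{a:B(v,p_a)=0\}$. Let $V'\subset V$ and $\bar z\in L$ satisfy, for all $v\in V'$ and all $v'\in V'\setminus\{v\}$,*
$$|A(v)|\ge25,\qquad B(v,\bar z)\ne0,\qquad \bar z\in\operatorname{span}\{p_a:a\in A(v)\cup A(v')\}.\tag{6}$$
*Then $\nu_{\rm sd}(Q)\ge|V'|$.*

*Proof.* Take a semidefinite certificate of order $N$. Write its quadratic form as $Y\bullet\mathcal C(Y)$, with a self-adjoint linear map $\mathcal C$ on the symmetric $N\times N$ matrices. Applying (4) to $Y,Y'\in P$ and to their midpoint gives
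$$Y\bullet\mathcal C(Y')=B(\psi(Y),\psi(Y')).\tag{7}$$
For each $u\in V$ fix $Y_u\in P$ with $\psi(Y_u)=u$.

Let $\alpha$ be a probability vector on $V$ with barycenter $p_a$, and put $Y=\sum_u\alpha_uY_u\in P$. Then $Y\bullet\mathcal C(Y)=0$, so $Y$ minimizes the form over $\mathcal S^N_+$. First-order optimality yields $\mathcal C(Y)\in\mathcal S^N_+$. If $a\in A(v)$, then $Y_v\bullet\mathcal C(Y)=0$ by (7). Both matrices are positive-semidefinite, so
$$Y_v\,\mathcal C(Y)=\mathcal C(Y)\,Y_v=O.\tag{8}$$

For each $v\in V'$, use Lemma 3.1(a) to write $\bar z=\sum_{u\in V_{A(v)}}\eta^v_u\,u$, and define
$$D_v=\sum_{u\in V_{A(v)}}\eta^v_u\,\mathcal C(Y_u).$$
Let $v'\in V'\setminus\{v\}$, and let $\lambda(u)$ be any fixed entry of the matrix $Y_{v'}\,\mathcal C(Y_u)\,Y_v$. By (8), applied to $v$ or to $v'$, the function $\lambda$ meets the hypothesis of Lemma 3.1(b) with $A=A(v)\cup A(v')$. The resulting vector $h$ satisfies $h^\top\bar z=0$ by (6). Thus $\sum_u\eta^v_u\lambda(u)=h^\top\bar z=0$, which means
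$$Y_{v'}D_vY_v=O\quad\text{for all }v'\in V'\setminus\{v\}.\tag{9}$$

On the other hand, with $Y_v^+$ the Moore–Penrose inverse, (7) gives
$$\operatorname{trace}(Y_v^+\,Y_vD_vY_v)=Y_v\bullet D_v=B(v,\bar z)\ne0.$$
Hence $D_vY_v$ has a column $x_v$ with $Y_vx_v\ne o$. By (9), $Y_{v'}x_v=o$ for every other $v'\in V'$. Multiplying a linear relation among these vectors by $Y_v$ shows that the coefficient of $x_v$ is zero. So the vectors $x_v\in\mathbb R^N$, $v\in V'$, are linearly independent. □

It remains to find objectives to which Lemma 3.2 applies. Zeros that miss two or three cyclically consecutive coordinates are known from the Horn matrix and from the copositive matrices with circulant zero support set of Hildebrand [7]. We borrow this pattern, but must realize it inside the subspace $L$. To do so we prescribe the pseudoinverse of $Q$, whose columns will generate the solutions.

**Lemma 3.3.** *Let $M\ge5$ and $\varepsilon\ge0$. Let $R$ be a $2\times M$ matrix with $RH^\top=O$, such that every vector in $\mathbb R^2$ is a nonnegative combination of two adjacent columns of $R$. Let $W$ be a symmetric $M\times M$ matrix such that*

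(i) *$Wu=o$ for $u\in L^\perp$, and $u^\top Wu>0$ for $u\in\ker R\setminus L^\perp$;*

(ii) *$W_{aa}=-\varepsilon$ and $W_{a,a\pm1}=\varepsilon$ for all $a$, while all other entries are positive.*

*Then, for $Q=-W^+$, we have $\mu=0$ and*
$$B(z,Wu)=z^\top u\quad\text{for all }z\in L,\ u\in\mathbb R^M.\tag{10}$$
*Up to positive scaling, the solutions of (1) are exactly the vectors*
$$W(s_a\delta_a+s_{a+1}\delta_{a+1})\quad\text{with}\quad (s_a,s_{a+1})\in\mathbb R^2_+\setminus\{o\},\quad \varepsilon(s_a-s_{a+1})=0.\tag{11}$$

*Proof.* Given $u\in\mathbb R^M$, choose $s=s_a\delta_a+s_{a+1}\delta_{a+1}\ge o$ with $Rs=Ru$. By (ii), $s^\top Ws=-\varepsilon(s_a-s_{a+1})^2$, so that
$$u^\top Wu=(u-s)^\top W(u-s)+2s^\top Wu+\varepsilon(s_a-s_{a+1})^2.\tag{12}$$
If $Wu\ge o$, all three terms on the right are nonnegative. If in addition $u^\top Wu=0$, then (i) gives
$$u-s\in L^\perp,\qquad Wu=Ws,\qquad\varepsilon(s_a-s_{a+1})=0.\tag{13}$$

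Apply this first to $u\in\ker W$. Then $(Ws)_{a+3}=0$, while $W_{a+3,a}$ and $W_{a+3,a+1}$ are positive. So $s=o$ and $u\in L^\perp$. Thus $\ker W=L^\perp$, and $W$ has range $L$.

Consequently every $z\in\Lambda$ can be written as $z=Wu$, and $z^\top Qz=-u^\top Wu\le0$. By (13), equality forces $z$ to have the form (11). Conversely, by (ii) each vector (11) is a nonzero nonnegative element of $L$, so a positive multiple of it lies in $\Lambda$. Its objective value is $-s^\top Ws=0$. Hence $\mu=0$, and $B(z,Wu)=z^\top W^+Wu=z^\top u$ for $z\in L$. □

Put $\theta=2\pi/M$ and $r_a=[\cos a\theta,\sin a\theta]^\top$. The last auxiliary result distributes blocks of unequal sizes around this regular polygon.

**Lemma 3.4.** *Let $M\ge8$, and assume that $M$ is even or that all $n_i\ge3$. Then the blocks can be placed in $\mathbb Z_M$ so that there are a positive vector $t\in\Lambda$ and a positive-semidefinite $M\times M$ matrix $K$ with*
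$$\sum_{a\in I_i}t_ar_a=o,\qquad\ker K=\operatorname{range}H^\top,\qquad K_{aa}=t_a^2,\qquad K_{a,a+1}=0\tag{14}$$
*for all $i$ and $a$.*

*Proof.* We place the blocks so that each block $I$ has one of two properties:

(I) its indices are pairwise nonadjacent, and $\sum_{a\in I}r_a=o$;

(II) it contains three pairwise nonadjacent indices that cut the circle into three arcs, each shorter than a half circle.

Blocks of size two will occupy antipodal pairs $\{a,a+M/2\}$, and so have property (I). Let $k$ be the number of larger blocks and $M'$ their total size. By hypothesis, $M'=0$, $M'=4$ or $M'\ge6$. The first case needs nothing further. If $M'=4$, put the single larger block on $\{0,2,M/2,M/2+2\}$, where it has property (I).

If $M'\ge6$, place the blocks of size two first, and number the remaining positions $1,\dots,M'$ in cyclic order. Write $M'=g_1+g_2+g_3$ with $g_j\in\{\lfloor M'/3\rfloor,\lceil M'/3\rceil\}$. Then $\max\{2,k\}\le g_j<M'/2$. Give the $i$-th larger block the positions numbered $i$, $i+g_1$ and $i+g_1+g_2$, and distribute the unused positions arbitrarily according to the block sizes. These triples are disjoint, and each consists of nonadjacent indices. The numbered positions are either all of $\mathbb Z_M$ or a centrally symmetric subset. In both cases, fewer than $M'/2$ steps through them cover less than a half circle. So (II) holds.

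We take $K$ block diagonal and construct $t$ and $K$ on one block $I$ at a time, so that the block of $K$ has the constant vectors as its kernel. The normalization $\sum_{a\in I}t_a=1$ is achieved afterwards, by multiplying $t$ on $I$ by a constant and the block of $K$ by its square.

In case (I), take $t_a=1$, $K_{aa}=1$, and $K_{ab}=-1/(|I|-1)$ for distinct $a,b\in I$.

In case (II), call the triple $T$. There are $\tau_c>0$ with $\sum_{c\in T}\tau_cr_c=o$. No two of these $r_c$ are parallel, so the $\tau_c$ satisfy the strict triangle inequalities. For each $b\in I\setminus T$, put $t_b=1$ and choose $c(b)\in T$ not adjacent to $b$. Let $d_c$ be the number of $b$ with $c(b)=c$. Choose real numbers $\rho_c$ with
$$\sum_{c\in T}\rho_cr_c=-\sum_{b\in I\setminus T}r_b,$$
and put $t_c=\kappa\tau_c+\rho_c$. Then $\sum_{a\in I}t_ar_a=o$. For large $\kappa$, the $t_c$ are positive and the numbers $(t_c^2-d_c)^{1/2}$ are the side lengths of a nondegenerate triangle. Let $\zeta_c\in\mathbb R^2$ be its side vectors, so that $\sum_{c\in T}\zeta_c=o$. Define the block of $K$ by the quadratic form
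$$\Big\|\sum_{c\in T}u_c\zeta_c\Big\|^2+\sum_{b\in I\setminus T}(u_b-u_{c(b)})^2.$$
This form vanishes exactly on constant vectors, has diagonal entries $t_a^2$, and couples no adjacent indices. □

We can now prove the main result.

**Theorem 3.1.**

(a) *Let $M-m\ge25$, and assume that $M$ is even or that all $n_i\ge3$. Then there is a rational symmetric matrix $Q$ with at most two positive eigenvalues such that*
$$\nu_{\rm sd}(Q)=\nu(Q)=\prod_{i=1}^m n_i .$$

(b) *For arbitrary block sizes with $M-m\ge26$, there is a rational symmetric matrix $Q$ with at most two positive eigenvalues such that $\nu(Q)\ge\nu_{\rm sd}(Q)\ge\frac23\prod_i n_i$.*

*Proof.* (a) Take $t$ and $K$ from Lemma 3.4. Let $R$ have the columns $t_ar_a$, so that it meets the requirements of Lemma 3.3. Put
$$W=\cos\theta\;tt^\top-R^\top R+(1-\cos\theta)K.$$
By (14) and $Ht=e$, the matrix $W$ vanishes on $L^\perp$. For $u\in\ker R$ we have
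$$u^\top Wu=\cos\theta\,(t^\top u)^2+(1-\cos\theta)\,u^\top Ku.$$
This is positive unless $u=H^\top x$ with $e^\top x=0$, which proves (i). The entries of $W$ are
$$W_{ab}=t_at_b\big(\cos\theta-\cos((a-b)\theta)\big)+(1-\cos\theta)K_{ab}.$$
They vanish when $a$ and $b$ are equal or adjacent. Otherwise $|K_{ab}|\le t_at_b$ gives
$$\frac{W_{ab}}{t_at_b}\ge\cos\theta-\cos2\theta-(1-\cos\theta)=2\cos\theta\,(1-\cos\theta)>0.\tag{15}$$
So (ii) holds with $\varepsilon=0$.

For $\varepsilon=0$, the equations in (i) and (ii) define a rational subspace of the symmetric matrices. The remaining conditions, namely positivity of the other entries and positive definiteness on $L\cap\ker R$, are open in this subspace. We may therefore replace $W$ by a nearby rational matrix that still satisfies (i) and (ii). Then $Q=-W^+$ is rational. It has at most two positive eigenvalues, because $W$ is positive-semidefinite on $\ker R$.

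Let $p_a\in\Lambda$ be the positive multiple of $W\delta_a$. By Lemma 3.3 it solves (1), and it vanishes exactly on $\{a-1,a,a+1\}$. By (10), $B(v,p_a)$ is a positive multiple of $v_a$. Hence
$$A(v)=\{a:v_a=0\},\qquad |A(v)|=M-m\ge25.$$
The vector $\bar z=W\mathbf 1_{I_i}$ does not depend on $i$, since $\mathbf 1_{I_i}-\mathbf 1_{I_j}\in L^\perp$. By (10), $B(v,\bar z)=1$ for every vertex $v$. Two distinct vertices $v,v'$ differ on some block $I_i$, and then $I_i\subset A(v)\cup A(v')$. Thus $\bar z=\sum_{a\in I_i}W\delta_a$ lies in the span required by (6). Lemma 3.2 with $V'=V$ gives $\nu_{\rm sd}(Q)\ge|V|$, and Proposition 2.1(a) gives equality.

(b) By (a) we may assume that $M$ is odd, so that some $n_j\ge3$. Replacing two coordinates of $I_j$ by their sum defines a linear map $J$ from $\Lambda$ onto a product of simplices to which (a) applies. Let $Q'$ be the matrix given by (a), and put $Q=J^\top Q'J$. Composing $\psi$ with $J$ turns any semidefinite certificate for $Q$ into one for $Q'$. Hence $\nu_{\rm sd}(Q)\ge(1-1/n_j)\prod_i n_i$. □

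**Remark 3.1.** For the matrix in Theorem 3.1(a), the set $Z$ is the union of the segments $[p_a,p_{a+1}]$. The vectors $-Qp_a$ are positive multiples of the orthogonal projections of the $\delta_a$ onto $L$. They therefore generate the dual cone, taken within $L$, of $L\cap\mathbb R^M_+$, and the facets of this dual cone correspond to $V$. As $Q$ is injective on $L$, the polytope $-\Gamma$ is a base of the dual cone. Thus $\phi(Q)=|V|=\nu(Q)$, and Proposition 2.2 is sharp up to the term $M$.

For blocks of equal size there is a closed formula. It also shows that the uniqueness hypothesis of [10] cannot be weakened to finiteness and nondegeneracy, even if convex lifts of polynomial order are allowed.

**Theorem 3.2.** *Let $M=mn$ with $n\ge2$, and let $I_i=\{a\in\mathbb Z_M:a\equiv i \pmod m\}$. Put $\sigma^*=\frac n{n-1}(1-\cos\theta)$, and define $Q_\sigma$ by*
$$z^\top Q_\sigma z=\Big\|\sum_a z_ar_a\Big\|^2-\Big(\frac M2-\sigma\Big)\|z\|^2.$$

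(a) *If $\sigma=\sigma^*$ and $m(n-1)\ge25$, then $\nu_{\rm sd}(Q_\sigma)=\nu(Q_\sigma)=n^m$.*

(b) *If $0<\sigma<\sigma^*$ and $\lfloor m/2\rfloor(n-1)\ge25$, then (1) has exactly $M$ solutions. Each of them satisfies strict complementarity and the second-order sufficient condition, and*
$$\nu(Q_\sigma)\ge\nu_{\rm sd}(Q_\sigma)\ge n^{\lfloor m/2\rfloor}.$$

*Proof.* Let $R$ have the columns $r_a$, so that $RH^\top=O$ and $RR^\top=\frac M2 I$. Let $\Pi=I-\frac1nH^\top H$ be the orthogonal projector onto $\ker H$. Put
$$\varepsilon=\frac{n-1}{2n}(\sigma^*-\sigma),\qquad\gamma=\cos\theta+\varepsilon,\qquad W=\gamma\mathbf 1\mathbf 1^\top-R^\top R+\sigma\Pi.$$
Then $W$ vanishes on $L^\perp$, and on $\ker R$ its form is $\gamma(\mathbf 1^\top u)^2+\sigma\|\Pi u\|^2$. This gives condition (i) of Lemma 3.3. Adjacent indices lie in different blocks, so
$$W_{aa}=\gamma-1+\sigma\tfrac{n-1}n=-\varepsilon,\qquad W_{a,a+1}=\gamma-\cos\theta=\varepsilon.$$
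All other entries are at least $\cos\theta-\cos2\theta-\sigma/n$. Since $\sigma/n\le1-\cos\theta$, they are positive as in (15). So (ii) holds too.

Put $\beta=M/2-\sigma>0$. The matrix $\Pi_1=\frac2MR^\top R$ is the orthogonal projector onto a plane in $\ker H$, and
$$W=\gamma\mathbf 1\mathbf 1^\top+\sigma(\Pi-\Pi_1)-\beta\Pi_1$$
is a spectral decomposition. Inverting the nonzero eigenvalues yields
$$-\sigma\beta\,W^+=R^\top R-\beta\Pi-\frac{\sigma\beta}{\gamma M^2}\mathbf 1\mathbf 1^\top.$$
On $\Lambda$, the quadratic form of this matrix differs from $z^\top Q_\sigma z$ by a constant. Additive constants and positive factors affect none of the assertions, so we may work with $Q=-W^+$.

(a) Here $\varepsilon=0$, and the last paragraph of the proof of Theorem 3.1(a) applies unchanged.

(b) Here $\varepsilon>0$. By Lemma 3.3, the solutions are the positive multiples $p_a\in\Lambda$ of the vectors $W(\delta_a+\delta_{a+1})$. The point $p_a$ vanishes exactly on $\{a,a+1\}$, so there are $M$ distinct solutions. By (10), $B(z,p_a)$ is a positive multiple of $z_a+z_{a+1}$ for $z\in L$. Thus both active sign constraints have positive multipliers. Moreover, $p_a$ is an isolated maximizer in the relative interior of its face, so the objective is strictly concave along that face. This is the second-order sufficient condition.

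Let $k=\lfloor m/2\rfloor$. Let $V'$ consist of the vertices with $v_{a+1}=v_a$ for all $a\in I_1\cup I_3\cup\dots\cup I_{2k-1}$, and with one fixed choice on $I_m$ if $m$ is odd. Then $|V'|=n^k$. For $v\in V'$, the set $A(v)=\{a:v_a=v_{a+1}=0\}$ has at least $k(n-1)\ge25$ elements. As before, $\bar z=W\mathbf 1_{I_1}$ satisfies $B(v,\bar z)=1$. Distinct $v,v'\in V'$ differ on some block $I_{2j-1}$ with $j\le k$. This block is contained in $A(v)\cup A(v')$, and
$$\sum_{a\in I_{2j-1}}W(\delta_a+\delta_{a+1})=2\bar z.$$
So (6) holds, and Lemma 3.2 completes the proof. □

For $n=2$, the substitution $x_a=z_a-z_{a+m}$ turns the instance in Theorem 3.2(a), up to a constant, into the box-constrained problem
$$\max\Big\{\sum_{a,b=1}^m\cos\frac{\pi(a-b)}m\,x_ax_b-\Big(\frac m2-1+\cos\frac\pi m\Big)\|x\|^2:\ x\in[-1,1]^m\Big\}.$$
Its dual (2) has order $2m$ and no gap. Yet for $m\ge25$, the least order of a convex lift with a dual attaining the optimal value is exactly $2^m$. Subtracting an arbitrarily small positive multiple of the squared distance to one solution makes that solution unique, and by [10] order $2m$ then suffices.

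We close with the limits of these results. Convexity of $P$ is used in (7) and (8), so reformulations with binary variables or complementarity constraints are not covered. Nor is the bound a statement of computational hardness: identity (12) proves optimality with only $M$ cases. We have not tried to minimize the threshold 25. When $M$ is odd and some $n_i=2$, Theorem 3.1(b) determines the worst-case order only within a factor $3/2$.
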